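\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\slc}{slc}

\begin{document}

\begin{frontmatter}
\title{Linear Recovery from Gauge Approximation by Averaging and Duality}
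\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Liu and Shen that the gauge uniform approximation property of a Banach space is equivalent to the uniform approximation property.
The rank function, the norm constant, and all the width estimates are retained.
The proof averages one nonlinear recovery map over a Euclidean sphere and applies the Hahn--Banach theorem.
It needs neither the Lipschitz linearization theorem nor local reflexivity, and it does not pass to the bidual.
It also shows that one nonlinear recovery on a ball of explicit radius yields an approximate linear recovery with values in the same finite-dimensional space.
The same argument covers bounded linear operators.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An encoder--decoder model stores an element of a Banach space \(X\) in finitely many coordinates and then reconstructs it.
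When the decoder is linear, the result is a recovery map \(P:X\to X\) with values in a finite-dimensional subspace.
The uniform approximation property (UAP) of Pe\l czy\'nski and Rosenthal \cite{PR} provides linear recoveries of all finite-dimensional subspaces, with bounded norms and with ranks controlled by the dimension.
In their work on operator learning, Liu and Shen \cite{LS} allow nonlinear recoveries whose moduli of continuity are bounded by a common gauge \(\omega\), and call the resulting property the Gauge-UAP.
Their main approximation theorem \cite[Theorem~4.9]{LS} states that the two properties coincide.
The rank function \(f\) is preserved, the norm constant is the asymptotic slope \(L\) of \(\omega\), and every compact set \(K\) satisfies
\[ d_{f(n)}(K)\leq\cE_{f(n)}^\omega(K)\leq\slc_{f(n)}^L(K)\leq(1+L)d_n(K). \]
These widths and recovery errors are defined in Section~\ref{sec:gauges}.
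We give a simpler proof of the full statement, which is Theorem~\ref{thm:main} below.
Three obstacles have to be overcome.
\begin{enumerate}
\item \textbf{Nonlinearity.}
A map that is close to the identity only on a ball \(RB_E\) of a subspace \(E\) must be replaced by a linear map, at almost no cost in stability.
\item \textbf{Varying ranges.}
The span of the image changes with \(R\), so the recoveries need not have a limit with values in \(X\).
\item \textbf{Compact images.}
In the converse direction, a linear recovery must be replaced by a map with relatively compact image and no larger Lipschitz constant.
\end{enumerate}

The proof in \cite{LS}, the only earlier one known to us, meets the first two obstacles in the bidual.
It rescales a sequence of recoveries, takes a weak-star cluster point in \(X^{**}\), and bounds the rank of the limit by determinants.
It then invokes the linearization theorem of Lindenstrauss \cite{Lin}, in the form \cite[Theorem~7.2]{BL}, and returns to \(X\) by the principle of local reflexivity \cite{LR,JRZ}.
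We use none of these steps.
Our observation is that, for an operator into an \(m\)-dimensional space, it suffices to achieve the norm bound on \(N\) vectors at a time, where \(N\) depends only on \(m\) and the accuracy.
One radius \(R\) can therefore be fixed in advance, and one recovery map is enough.

For the first obstacle, we then need to control only finitely many directions, and one integral over a Euclidean sphere does this.
The integral and its estimate by reflection are a spherical form of the calculation of Hyt\"onen, Li, and Naor \cite[Lemma~10]{HLN} for Lipschitz maps on a Euclidean ball.
We average on a much larger scale along \(E\) than in the other directions.
This separation of scales is familiar from Lindenstrauss \cite{Lin} and from Godefroy and Kalton \cite{GK}; see also \cite[Proposition~4.2.4]{BaL}.

For the second obstacle, the Hahn--Banach theorem converts the estimates on \(N\) vectors into one bounded operator, with values in the span of the image of the given recovery.
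The duality between operators and tensors used here is classical.
So is the reduction of a finite-dimensional space to a finite net, which occurs in Dean's approach to local reflexivity \cite{Dean}.
Johnson, Maurey, and Schechtman \cite{JMS} use a local-to-global method for a different linearization problem.
What matters in our argument is that the size of the net is known before the range is.

For the third obstacle, we replace the logarithmic cutoff of \cite{LS} by the standard map \(v\mapsto v/(1+a\norm v)\), which is \(1\)-Lipschitz in every norm.
The remaining steps, a small perturbation and the comparison with widths, are routine and are carried out as in \cite{LS}; we include their proofs.

Section~\ref{sec:gauges} fixes the notation and compares the recovery errors.
Section~\ref{sec:linear} constructs a linear recovery from one nonlinear map.
Section~\ref{sec:uap} deduces the theorem and its version for operators.

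\section{Gauges and recovery errors}\label{sec:gauges}

We follow the conventions of \cite{LS}.
Banach spaces are real, \(\N=\{0,1,\ldots\}\), and \(\N_+=\N\setminus\{0\}\).
We write \(B_X\) for the closed unit ball and \(K\Subset X\) for a nonempty compact subset.
The bounded operators and the bounded finite-rank operators are denoted by \(\cB(X,Y)\) and \(\cF(X,Y)\), and \(\cF(X)=\cF(X,X)\).

\begin{definition}
A \emph{vanishing gauge} is a nondecreasing subadditive function \(\omega:[0,\infty)\to[0,\infty)\) with \(\lim_{r\downarrow0}\omega(r)=\omega(0)=0\).
For \(P:X\to Y\), the notation \(\omega_P\leq\omega\) means that \(\norm{Px-Py}\leq\omega(\norm{x-y})\) for all \(x,y\in X\); such a map is uniformly continuous.
We call \(P\) \emph{\((\omega,m)\)-admissible} if, in addition, \(P(X)\) is relatively compact and \(\dim\Span P(X)\leq m\).
\end{definition}

Throughout, \(\omega\) is a vanishing gauge and \(L=\inf_{r>0}\omega(r)/r\).
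Given \(\varepsilon>0\), choose \(r_0>0\) with \(\omega(r_0)\leq c_\varepsilon:=(L+\varepsilon)r_0\).
Monotonicity and subadditivity give \(\omega(r)\leq(r/r_0+1)\omega(r_0)\), and so
\begin{equation}\label{eq:slope}
Lr\leq\omega(r)\leq(L+\varepsilon)r+c_\varepsilon\qquad(r\geq0).
\end{equation}
In particular, \(L=\lim_{r\to\infty}\omega(r)/r\).

\begin{definition}
For \(K\Subset X\), \(m\in\N\), and \(\Lambda\geq0\), the Kolmogorov width, the nonlinear recovery error, and the stable linear recovery error are
\begin{align*}
d_m(K)&=\inf\Bigl\{\sup_{x\in K}\dist(x,E):E\subseteq X\text{ a subspace},\ \dim E\leq m\Bigr\},\\
\cE_m^\omega(K)&=\inf\Bigl\{\sup_{x\in K}\norm{x-Px}:P:X\to X\text{ is }(\omega,m)\text{-admissible}\Bigr\},\\
\slc_m^\Lambda(K)&=\inf\Bigl\{\sup_{x\in K}\norm{x-Bx}:B\in\cF(X),\ \rank B\leq m,\ \norm B\leq\Lambda\Bigr\}.
\end{align*}
\end{definition}

\begin{definition}
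Let \(k_X(\Lambda,n)\) be the least \(m\in\N\) such that every subspace \(E\subseteq X\) with \(\dim E\leq n\) admits \(A\in\cF(X)\) with \(A|_E=I_E\), \(\norm A\leq\Lambda\), and \(\rank A\leq m\).
If there is no such \(m\), put \(k_X(\Lambda,n)=\infty\).
The space \(X\) has the \emph{UAP} if, for some \(\Lambda\geq1\), these numbers are finite for all \(n\).

Let \(f:\N\to\N\) be nondecreasing with \(f(0)=0\).
The space \(X\) has the \emph{\((\omega,f)\)-UAP} if \(\cE^\omega_{f(\dim E)}(RB_E)=0\) whenever \(E\subseteq X\) is finite-dimensional and \(R>0\).
It has the \emph{Gauge-UAP} if this holds for some pair \((\omega,f)\).
\end{definition}

Two of the three inequalities in the theorem hold in every Banach space.

\begin{lemma}\label{lem:compare}
Every \(B\in\cF(X,Y)\) with \(\norm B\leq L\) and \(\rank B\leq m\) is a limit of \((\omega,m)\)-admissible maps, uniformly on bounded sets.
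Moreover,
\[ d_m(K)\leq\cE_m^\omega(K)\leq\slc_m^L(K)\qquad(K\Subset X,\ m\in\N). \]
\end{lemma}

\begin{proof}
For \(a>0\), put \(h_a(v)=v/(1+a\norm v)\).
If \(\alpha=a\norm u\geq\beta=a\norm v\), then \((\alpha-\beta)\norm v\leq\beta\norm{u-v}\), and hence
\[ \norm{h_a(u)-h_a(v)}=\frac{\norm{(1+\beta)(u-v)-(\alpha-\beta)v}}{(1+\alpha)(1+\beta)}\leq\frac{1+2\beta}{(1+\beta)^2}\norm{u-v}\leq\norm{u-v}. \]
Thus \(h_a\circ B\) is \(L\)-Lipschitz, and its image is a bounded subset of \(\ran B\).
It is admissible by \eqref{eq:slope}, and \(\norm{h_a(Bx)-Bx}\leq a\norm{Bx}^2\).
Letting \(a\downarrow0\) proves the first assertion and the second inequality.
The first inequality follows from \(\dist(x,\Span P(X))\leq\norm{x-Px}\).
\end{proof}

\section{Linear recovery from one nonlinear map}\label{sec:linear}

We first construct a linear map that has the right bound on \(N\) prescribed vectors, and then obtain the bound on the whole space by duality.
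In this section, \(T\in\cB(X,Y)\), the unit vectors \(e_1,\ldots,e_n\) span a subspace \(E\subseteq X\), and \(F\subseteq Y\) is a finite-dimensional subspace.
Only the case \(T=I_X\) is needed for Theorem~\ref{thm:main}.

Fix \(0<\varepsilon<1\) and \(N\in\N_+\).
With \(c_\varepsilon\) from \eqref{eq:slope}, put
\begin{equation}\label{eq:radius}
\lambda=L+2\varepsilon,\qquad d=n+N,\qquad s=\frac{c_\varepsilon}{\varepsilon},\qquad t=\frac{1+\omega(sd)}{\varepsilon},\qquad R=td.
\end{equation}
We consider a map satisfying
\begin{equation}\label{eq:P}
P:X\to F,\qquad\omega_P\leq\omega,\qquad\sup_{e\in RB_E}\norm{Pe-Te}\leq1.
\end{equation}

\begin{lemma}\label{lem:average}
Assume \eqref{eq:P}.
For any \(x_1,\ldots,x_N\in X\), there is a linear map \(A:X\to F\) such that
\[ \norm{Ax_i}\leq\lambda\norm{x_i}\quad(1\leq i\leq N),\qquad\norm{Ae_j-Te_j}\leq\varepsilon\quad(1\leq j\leq n). \]
\end{lemma}

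\begin{proof}
We may assume that each \(x_i\) is a unit vector.
Let \(\theta\) be uniformly distributed on the Euclidean sphere of radius \(\sqrt d\) in \(\R^d\), so that \(\EE\theta_k\theta_l=\delta_{kl}\) and \(\sum_k|\theta_k|\leq d\).
Define linear maps \(U:\R^d\to X\) and \(V:\R^d\to F\) by
\[ Ua=t\sum_{j=1}^na_je_j+s\sum_{i=1}^Na_{n+i}x_i,\qquad Va=\EE\bigl[\inp{\theta}{a}P(U\theta)\bigr]. \]
Let \(a\) be a Euclidean unit vector and put \(\xi=\inp{\theta}{a}\), so that \(\EE\xi^2=1\) and \(\EE|\xi|\leq1\).
The reflection \(\theta\mapsto\theta-2\xi a\) preserves the distribution of \(\theta\) and changes the sign of \(\xi\).
By \eqref{eq:slope}, it follows that
\begin{equation}\label{eq:reflection}
Va=\tfrac12\EE\bigl[\xi\bigl(P(U\theta)-P(U\theta-2\xi Ua)\bigr)\bigr],\qquad\norm{Va}\leq(L+\varepsilon)\norm{Ua}+c_\varepsilon.
\end{equation}
The identity in \eqref{eq:reflection} shows that \(V\) vanishes on \(\ker U\).
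Hence \(V=AU\) for a linear map \(A:\ran U\to F\), which we extend linearly to \(X\) in any way.
At the coordinate vector with index \(n+i\), the inequality in \eqref{eq:reflection} gives \(s\norm{Ax_i}\leq(L+\varepsilon)s+c_\varepsilon=\lambda s\).

Next, \(w=t\sum_{j=1}^n\theta_je_j\) lies in \(RB_E\), and \(\norm{U\theta-w}\leq sd\).
Thus \(\norm{P(U\theta)-Tw}\leq\omega(sd)+1=\varepsilon t\).
Since \(\EE[\theta_jP(U\theta)]=tAe_j\) and \(\EE[\theta_jTw]=tTe_j\), we obtain
\[ t\norm{Ae_j-Te_j}=\bigl\lVert\EE\bigl[\theta_j(P(U\theta)-Tw)\bigr]\bigr\rVert\leq\varepsilon t.\qedhere \]
\end{proof}

The map \(A\) depends on the vectors \(x_i\).
The next proposition removes this dependence once \(N\) is as large as a net of the unit ball of \(F^*\).

\begin{proposition}\label{prop:linear}
Let \(m\in\N\), and take \(N=\lfloor(1+2/\varepsilon)^m\rfloor\) in \eqref{eq:radius}.
If \(\dim F\leq m\) and \eqref{eq:P} holds, then there is a bounded linear map \(S:X\to F\) such that
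\[ \norm S\leq\frac{L+2\varepsilon}{1-\varepsilon},\qquad\norm{Se_j-Te_j}\leq\varepsilon\quad(1\leq j\leq n). \]
\end{proposition}

\begin{proof}
By comparison of volumes, a maximal \(\varepsilon\)-separated subset of \(B_{F^*}\) has at most \(N\) points.
List them as \(\varphi_1,\ldots,\varphi_N\), with repetitions if necessary.
They form an \(\varepsilon\)-net, so
\begin{equation}\label{eq:net}
(1-\varepsilon)\norm y\leq\max_i\varphi_i(y)\qquad(y\in F).
\end{equation}
In particular, they span \(F^*\).
Every element of the algebraic tensor product \(X\otimes F^*\) therefore has representations
\[ u=\sum_{i=1}^Nx_i\otimes\varphi_i+\sum_{j=1}^ne_j\otimes\psi_j|_F\qquad(x_i\in X,\ \psi_j\in Y^*). \]
Let \(p(u)\) be the infimum, over these representations, of the cost
\[ \lambda\sum_{i=1}^N\norm{x_i}+\sum_{j=1}^n\bigl(\psi_j(Te_j)+\varepsilon\norm{\psi_j}\bigr). \]
Every representation of \(0\) has nonnegative cost.
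Indeed, take \(A\) from Lemma~\ref{lem:average} for its vectors \(x_i\), and apply the linear functional \(x\otimes\varphi\mapsto\varphi(Ax)\) to get
\[ 0=\sum_i\varphi_i(Ax_i)+\sum_j\psi_j(Ae_j)\leq\lambda\sum_i\norm{x_i}+\sum_j\bigl(\psi_j(Te_j)+\varepsilon\norm{\psi_j}\bigr). \]
The cost is positively homogeneous, and it is subadditive when representations are added term by term.
If a representation of \(-u\) has cost \(C\), it follows that \(p(u)\geq-C\).
Thus \(p\) is a real-valued sublinear functional.

By the Hahn--Banach theorem, there is a linear functional \(\ell\leq p\) on \(X\otimes F^*\).
Since \(F\) is finite-dimensional, the formula \(\varphi(Sx)=\ell(x\otimes\varphi)\), \(\varphi\in F^*\), defines a linear map \(S:X\to F\).
Representations with one term give
\[ \varphi_i(Sx)\leq\lambda\norm x\quad(x\in X),\qquad\psi(Se_j-Te_j)\leq\varepsilon\norm\psi\quad(\psi\in Y^*). \]
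In view of \eqref{eq:net}, these are the two required estimates.
\end{proof}

The radius in Proposition~\ref{prop:linear} depends only on \(\omega,\varepsilon,n\), and \(m\); by \eqref{eq:slope} and \eqref{eq:radius}, it is at most \(C_{\omega,\varepsilon}\bigl(n+(1+2/\varepsilon)^m\bigr)^2\).
We may therefore fix it before the recovery map and its range are chosen.

\section{Gauge recovery and the uniform approximation property}\label{sec:uap}

It remains to make the linear recovery exact on \(E\) and to estimate its error on compact sets.

\subsection{Recovery in Banach spaces}

We obtain exact agreement by the usual Neumann series correction, which also appears in the proof of \cite[Theorem~4.6]{LS}.

\begin{theorem}[Liu and Shen]\label{thm:main}
The Gauge-UAP and the UAP are equivalent for every Banach space \(X\).
More precisely, let \(\omega\) be a vanishing gauge with asymptotic slope \(L\), and let \(f:\N\to\N\) be nondecreasing with \(f(0)=0\).
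Then the \((\omega,f)\)-UAP for \(X\) is equivalent to
\begin{equation}\label{eq:rank}
k_X(L+\eta,n)\leq f(n)\qquad(\eta>0,\ n\in\N).
\end{equation}
Under these conditions, for all \(K\Subset X\) and \(n\in\N\),
\begin{equation}\label{eq:widths}
d_{f(n)}(K)\leq\cE_{f(n)}^\omega(K)\leq\slc_{f(n)}^L(K)\leq(1+L)d_n(K).
\end{equation}
\end{theorem}

\begin{proof}
Assume the \((\omega,f)\)-UAP, and let \(E\subseteq X\) have dimension \(n\geq1\).
Fix a basis \(e_1,\ldots,e_n\) of unit vectors with biorthogonal functionals \(e_j^*\in X^*\), and put \(b=\sum_j\norm{e_j^*}\geq1\).
For \(0<\varepsilon<1/b\), let \(R\) be the radius in Proposition~\ref{prop:linear} with \(m=f(n)\).
By hypothesis, some \((\omega,m)\)-admissible map \(P\) satisfies \eqref{eq:P} with \(T=I_X\) and \(F=\Span P(X)\).
Let \(S\) be the operator given by the proposition, and put
\[ Wx=x+\sum_{j=1}^ne_j^*(x)(Se_j-e_j). \]
Then \(W|_E=S|_E\) and \(\norm{W-I_X}\leq b\varepsilon<1\).
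Hence \(W\) is invertible, and \(A=W^{-1}S\) satisfies
\[ A|_E=I_E,\qquad\rank A\leq f(n),\qquad\norm A\leq\frac{L+2\varepsilon}{(1-\varepsilon)(1-b\varepsilon)}. \]
The last bound tends to \(L\) as \(\varepsilon\downarrow0\).
Since \(f\) is nondecreasing and \(A=0\) serves for \(E=\{0\}\), we obtain \eqref{eq:rank}.

Now assume \eqref{eq:rank}.
Given \(E\) with \(\dim E\leq n\) and \(\eta>0\), choose \(A\) with \(A|_E=I_E\), \(\rank A\leq f(n)\), and \(\norm A\leq L+\eta\).
Then \(B=\frac{L}{L+\eta}A\) satisfies \(\norm B\leq L\) and \(\norm{A-B}\leq\eta\).
Since \(I_X-A\) vanishes on \(E\), we have
\begin{equation}\label{eq:lebesgue}
\norm{x-Bx}\leq(1+L+\eta)\dist(x,E)+\eta\norm x\qquad(x\in X).
\end{equation}
Take the supremum over \(K\), let \(\eta\downarrow0\), and take the infimum over \(E\).
This proves the last inequality in \eqref{eq:widths}, and Lemma~\ref{lem:compare} gives the other two.
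For \(K=RB_E\) and \(n=\dim E\), the right side of \eqref{eq:widths} is zero, so \(X\) has the \((\omega,f)\)-UAP.

Finally, \eqref{eq:rank} with \(\eta=1\) gives the UAP.
Conversely, the UAP with constant \(\Lambda\) gives \eqref{eq:rank} for \(\omega(r)=\Lambda r\) and \(f(n)=k_X(\Lambda,n)\).
\end{proof}

\subsection{Recovery of linear operators}

The same proof gives the operator version \cite[Corollary~4.24(2)]{LS}, once the correction takes the kernel into account.

\begin{definition}
Let \(T\in\cB(X,Y)\) and \(K\Subset X\).
Let \(\cE_m^\omega(T;K)\) be the infimum of \(\sup_{x\in K}\norm{Tx-Px}\) over the \((\omega,m)\)-admissible maps \(P:X\to Y\).
Let \(\sigma_m^\Lambda(T;K)\) be the same infimum over the linear maps of rank at most \(m\) and norm at most \(\Lambda\norm T\).
The operator \(T\) has the \((\omega,f)\)-UAP if \(\cE_{f(\dim E)}^\omega(T;RB_E)=0\) whenever \(E\subseteq X\) is finite-dimensional and \(R>0\).
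Finally, \(\mathbf u_f(T)\) is the infimum of the numbers \(C\geq0\) such that, for each finite-dimensional \(E\), the map \(T|_E\) has a linear extension \(X\to Y\) of rank at most \(f(\dim E)\) and norm at most \(C\).
\end{definition}

\begin{corollary}[Liu and Shen]
For \(T\in\cB(X,Y)\), the \((\omega,f)\)-UAP is equivalent to \(\mathbf u_f(T)\leq L\).
Under these conditions, if \(T\neq0\), then for all \(K\Subset X\) and \(n\in\N\),
\[ d_{f(n)}(T(K))\leq\cE_{f(n)}^\omega(T;K)\leq\sigma_{f(n)}^{L/\norm T}(T;K)\leq(\norm T+L)d_n(K). \]
\end{corollary}

\begin{proof}
Assume the \((\omega,f)\)-UAP and let \(\dim E=n\geq1\).
Choose a basis \(e_1,\ldots,e_n\) of unit vectors such that \(e_{k+1},\ldots,e_n\) span \(E\cap\ker T\).
Let \(e_j^*\in X^*\) be biorthogonal to this basis, and let \(y_1^*,\ldots,y_k^*\in Y^*\) be biorthogonal to the independent vectors \(Te_1,\ldots,Te_k\).
Obtain \(S\) from Proposition~\ref{prop:linear} with \(m=f(n)\), and put
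\[ S_0x=Sx-\sum_{j>k}e_j^*(x)Se_j,\qquad Wy=y+\sum_{j\leq k}y_j^*(y)(Se_j-Te_j). \]
Then \(S_0|_E=WT|_E\) and \(\ran S_0\subseteq\ran S\).
Also, \(\norm{S_0-S}\leq\varepsilon\sum_{j>k}\norm{e_j^*}\) and \(\norm{W-I_Y}\leq\varepsilon\sum_{j\leq k}\norm{y_j^*}\).
For small \(\varepsilon\), the operator \(W^{-1}S_0\) therefore extends \(T|_E\), has rank at most \(f(n)\), and has norm at most \(L+O(\varepsilon)\).
Thus \(\mathbf u_f(T)\leq L\).

Conversely, assume \(\mathbf u_f(T)\leq L\), and let \(\dim E\leq n\) and \(\eta>0\).
As in \eqref{eq:lebesgue}, rescaling an extension of \(T|_E\) gives \(B\) with \(\rank B\leq f(n)\), \(\norm B\leq L\), and
\[ \norm{Tx-Bx}\leq(\norm T+L+\eta)\dist(x,E)+\eta\norm x\qquad(x\in X). \]
This yields the last inequality.
The middle one follows from the first assertion of Lemma~\ref{lem:compare}, and the first from \(\dist(Tx,\Span P(X))\leq\norm{Tx-Px}\).
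Taking \(K=RB_E\) and \(n=\dim E\) gives the \((\omega,f)\)-UAP when \(T\neq0\).
For \(T=0\), take \(P=0\).
\end{proof}

\end{document}
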